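# Optimal learning rate of a single-layer graph convolutional network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-layer graph convolutional network (GCN), trained by regularized risk minimization on a directed attributed stochastic block model (SBM), is predicted to reach at most half of the Bayes-optimal learning rate. We ask how much of this gap comes from the architecture and how much from the training. In the high-dimensional limit, we determine the best rate over all supervised training rules, for the contextual SBM and the neural-prior SBM. On the directed graph it is strictly larger than the predicted rate and never Bayes-optimal, and it can jump where the features of the *unlabeled* nodes cease to be linearly separable. On the symmetrized graph it is Bayes-optimal exactly when the features are at least as numerous as the unlabeled nodes. If the training may read the whole graph, one layer reproduces the Bayes-optimal predictions on every node once the graph signal exceeds a constant. All results are proved rigorously.

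## 1 Introduction and related work

When a trained network falls short of the Bayes-optimal accuracy, either no weights do better, or the training does not find them. We separate these two explanations for the simplest graph neural network.

**Tight analysis of GCNs:** Shi et al. [3] computed the high-dimensional test error of a single-layer GCN trained by ridge regression. Duranthon and Zdeborová [1] extended this replica computation to convex losses and to a second data model. They predict that, at large graph signal $\lambda$ and large $\ell_2$-regularization, the error decays as $e^{-\tau^\infty\lambda^2}$ with $\tau^\infty\le 1/2$, whereas the Bayes-optimal rate is $1$. Their rate does not depend on the fraction of labeled nodes, and self-loops do not improve it. In [2] they predict that two convolutions are the minimum needed to reach the rate $1$. Both works concern a fixed family of training objectives.

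Baranwal et al. [5, 6] study separability and locally optimal architectures for low-dimensional features. Wang and Wang [4] prove that GCNs with tuned self-loops attain the exact recovery threshold when the feature signal diverges with the graph. Here the feature signal stays bounded, and the limited span of the features becomes the main obstacle.

**Geometry of linear models:** The separability threshold that appears below goes back to Cover [10] and Gardner [11]; see [12] for Gaussian mixtures. We describe the attainable margins by Gordon's inequality, and our outer bound is a variant of the Wasserstein bound of Montanari and Zhou [13]. We convert small quadratic errors into small uniform ones by Kashin's theorem [17], in the spirit of [18]. Bounding an error exponent by flipping one label is standard in community detection [9].

**Main contribution:** We optimize over the training itself. First, we give a variational formula for the best rate of any supervised rule, with a matching converse and convex algorithm. We solve it in closed form in several phases and exhibit a discontinuous transition. Second, we show that at large but finite $\lambda$ the architecture contains the Bayes-optimal classifier. At large signal, the whole gap is therefore due to how the weights are chosen and to what the training reads.

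## 2 Models, setup

**Attributed SBMs:** We use the models of [1]. There are $N$ nodes with labels $y_i=\pm1$ and features $X\in\mathbb R^{N\times M}$. Let $u\in\mathbb R^M$ and $W\in\mathbb R^{N\times M}$ be standard Gaussian. The contextual SBM [7] and the neural-prior SBM [8] are

$$\text{(CSBM)}\quad y_i\sim\mathrm{Rad},\ \ X=\sqrt{\mu/N}\,yu^T+W;\qquad\text{(GLM–SBM)}\quad X=W,\ \ y=\operatorname{sign}(Xu).$$

Set $D=d(1-d/N)$. Given $(y,u,X)$, the entries $A_{ij}$ are independent Bernoulli variables of mean $(d+\lambda\sqrt D\,y_iy_j)/N$. The labels are revealed on a fixed set $R$, whose complement $T$ is the test set.

We let $N\to\infty$ with $N/M\to\alpha\in(0,\infty)$, $|R|/N\to\rho\in(0,1)$ and $\log N\le d\le N/2$, at fixed $\lambda>0$ and $\mu\ge0$. "With high probability" (w.h.p.) refers to this limit.

**Analyzed GCN architecture:** With weights $w$ and self-loop strength $c\in\mathbb R$, the output is

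$$h=(B+cI)\sigma,\qquad \sigma=Xw/\sqrt N .$$

Let $\bar A_{ij}=(A_{ij}-d/N)/\sqrt D$. On the *directed* graph, as in [1], we set $B=\bar A$ and $\Lambda=\lambda$. On the *symmetrized* graph, as in [2], we set $B=(\bar A+\bar A^T)/\sqrt2$ and $\Lambda=\sqrt2\lambda$. The test error is

$$\mathrm{Err}=\mathbb E\,\frac1{|T|}\sum_{i\in T}\mathbf 1\{y_ih_i\le0\}.$$

**Training rules:** A loss evaluated on the labeled nodes depends on the graph only through their rows. We therefore call a rule *supervised* if $(w,c)$ is a possibly randomized function of

$$\mathcal D=\big(X,\ (y_i)_{i\in R},\ (B_{ij})_{i\in R,\,j\le N}\big).$$

This covers every loss on the labeled outputs, every regularizer built from $X$, every optimizer, and the tuning of $c$ by cross-validation. Rules may know the parameters of the model.

We say that the optimal supervised rate is $\tau^*$ if the lower and upper limits in $N$ of $\inf_{\rm rules}\mathrm{Err}$ are both $e^{-(\tau^*+o(1))\lambda^2}$ as $\lambda\to\infty$.

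**Bayes-optimal performances:** The Bayes-optimal labeling is $\operatorname{sign}\mathbb E[y\mid A,X,(y_i)_{i\in R}]$. Its rate is $1$ (see [1] and the end of appendix C). The rates predicted in [1] for the directed GCN are

$$\tau^\infty_{\rm CSBM}=\frac{1+\mu}{2(1+\alpha+\mu)},\qquad \tau^\infty_{\rm GLM\text{–}SBM}=\frac{(1+2\alpha/\pi)^2}{2\big[(1+\alpha)(1+2\alpha/\pi)+2\alpha/\pi\big]}.$$

## 3 Optimal learning rate of the GCN

The formula involves three independent objects:

- an event $\mathsf T$ of probability $1-\rho$, which stands for being a test node;
- a standard Gaussian $g$;
- a variable $S$, of law $\mathcal N(\sqrt{\mu/\alpha},1)$ for the CSBM and $|\mathcal N(0,1)|$ for the GLM–SBM.

Let $\mathsf J$ be the sure event in the directed case and $\mathsf J=\mathsf T$ in the symmetrized case. Write $\|\cdot\|$ for the $L^2$ norm and $x_\pm=\max(\pm x,0)$.

The order parameter is a random variable $Z$, coupled to these objects, that describes the margins $y_i\sigma_i$. We call $Z$ *admissible* if it is bounded and

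$$\|Z-mS-\nu g\|<\nu/\sqrt\alpha\quad\text{for some }m\in\mathbb R,\ \nu>0. \tag{1}$$

When $Z\mathbf 1_{\mathsf J}\neq0$, define

$$p=\frac{\mathbb E[Z\mathbf 1_{\mathsf J}]}{\|Z\mathbf 1_{\mathsf J}\|},\qquad \theta=\frac{\mathbb E[Z\mathbf 1_{\mathsf J^c}]}{\|Z\mathbf 1_{\mathsf J}\|}.$$

For $\kappa\in\mathbb R$, let $\underline\omega$ and $\overline\omega$ be the essential infimum and supremum of $\theta+\kappa Z$ on $\mathsf T$. Set

$$F(Z,\kappa)=\min\Big\{(p+\underline\omega)_+^2,\ \ \rho+p_+^2,\ \ 4\rho+(p-\overline\omega)_+^2\Big\},\qquad \Gamma=\sup_{Z\text{ admissible},\ \kappa}F(Z,\kappa). \tag{2}$$

Last, let $\alpha_c$ be the separability threshold of the test features. For the GLM–SBM, $\alpha_c=\infty$. For the CSBM it is the unique solution of

$$\alpha(1-\rho)\inf_{m}\mathbb E(g+mS)_-^2=1, \tag{3}$$

whose left side increases with $\alpha$. Thus $\alpha_c\ge2/(1-\rho)$, with equality at $\mu=0$.

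**Result 3.1 (Supervised training).** *Let $\alpha\ne\alpha_c$. For both data models the optimal supervised rate exists and is*

$$\tau^*=\Gamma/2\ \ \text{(directed)},\qquad \tau^*=\Gamma\ \ \text{(symmetrized)}.$$

*Every smaller rate is reached by a rule that solves one convex feasibility problem.*

**Result 3.2 (Unrestricted training).** *For both data models, both graphs and every $\alpha,\mu,\rho$, there are $\varepsilon_0>0$ and $\lambda_0<\infty$ with the following property. For $\lambda\ge\lambda_0$ and a suitable deterministic $c$, w.h.p. every labeling that differs from $y$ on at most $\varepsilon_0N$ nodes equals $\operatorname{sign}h$ for some $w$. In particular, w.h.p. the Bayes-optimal labeling does.*

Given the labeling, finding $w$ is a linear program.

**Outline of the derivation:** The labeled rows provide, for each test node, a statistic $s_i$ with $y_is_i\approx\mathcal N(1,1/(\rho\Lambda^2))$. The output at that node splits as

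$$y_ih_i\approx\Lambda\omega_i+\mathcal N(\Lambda p,1).$$

The first term is known during training. The second comes from edges that the training has not read.

The three terms of $F$ are three ways to misclassify a node:

1. The statistic $s_i$ is correct, and the unread edges overturn it.
2. The statistic is near zero, which costs $\rho$, and the unread edges are wrong.
3. The statistic is confidently wrong, which costs $4\rho$, and the unread edges fail to repair it.

Nodes with $|s_i|$ far from $1$ are rare, so Kashin's theorem lets us prescribe their outputs at no cost. The other nodes make up the bulk, and their margins are constrained by (1). The proofs are in appendices A and B.

## 4 Consequences

Let $\beta=(\mathbb ES)^2/\mathbb ES^2$. It equals $\mu/(\alpha+\mu)$ for the CSBM and $2/\pi$ for the GLM–SBM. Set

$$q^2=1-(1-\beta)(1-1/\alpha)_+ .$$

This is the limiting squared cosine between $y$ and the span of the features. The next two results are proved in appendix C.

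**Result 4.1 (Directed graph).** *Let $\alpha\ne\alpha_c$.*

1. *We have $\tau^\infty<q^2/2\le\tau^*\le(q^2+\rho)/2<1$. The rate $q^2/2$ is reached by the whitened rule $c=0$, $w=X^+B^Ty_R$, where $X^+$ is the pseudo-inverse and $y_R$ is $y$ set to zero on $T$.*
2. *If $\alpha\le1$, then $\tau^*=(1+\rho)/2$.*
3. *On the CSBM with $\alpha>\alpha_c$, the whitened rule is optimal, and $\tau^*=\dfrac{1+\mu}{2(\alpha+\mu)}$.*
4. *If $\alpha<\alpha_c$, then $\tau^*\ge\rho/2$. On the CSBM the rate is therefore discontinuous at $\alpha_c$ whenever $\rho>(1+\mu)/(\alpha_c+\mu)$, which holds for $\rho$ close to $1$. For $\mu=0$ and $\rho\ge1/3$ it falls there from*
$$\frac\rho2+\frac{(1-\rho)^2}{2\pi(1+\rho)}\qquad\text{to}\qquad\frac{1-\rho}4 .$$
5. *On the GLM–SBM, $\tau^*\ge\min\{\rho/2+1/\pi,\,2\rho\}$ for every $\alpha$. This exceeds $1/2$ when $\rho>1-2/\pi$.*

The whitened rule is the large-regularization limit of risk minimization with the penalty $|Xw|^2$ in place of $|w|^2$. Above $\alpha_c$, this one change gains all the rate that supervised training can gain.

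Below $\alpha_c$, the weights can store an estimate of every test label, and the self-loop reads it back. For $\mu=0$ and $\rho=1/2$, the rate falls from $0.277$ to $0.125$ at $\alpha=4$, where $\tau^\infty=0.1$. This mechanism needs strong self-loops: for $\alpha>1$, rules with $|c|=o(\lambda)$ cannot beat $q^2/2$. By contrast, the optimal $c$ in [1] is of order $1/\lambda$.

**Result 4.2 (Symmetrized graph).** *Let $\alpha\ne\alpha_c$. Then*

$$\tau^*\le1-(1-\beta)\Big(1-\rho-\frac1\alpha\Big)_+ .$$

*Equality holds for all parameters on the GLM–SBM. On the CSBM it holds if $\mu\ge\alpha$ or $\alpha(1-\rho)\le1$. For both models, supervised training reaches the Bayes-optimal rate if and only if $\alpha(1-\rho)\le1$.*

For example, take the GLM–SBM at $\alpha=4$ and $\rho=0.1$, a setting studied in [1]. There $\tau^\infty\approx0.310$, whitening gives $0.364$, and the symmetrized optimum is $0.764$.

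## 5 Conclusion

We determined the best learning rate that supervised training can give a single-layer GCN. The ceiling $1/2$ of [1] and the need for a second convolution in [2] are specific to the training analyzed there. The remaining gap arises because a supervised loss does not read the edges among unlabeled nodes, and it closes once they are used.

We leave open the rate at $\alpha=\alpha_c$, the best supervised accuracy at finite $\lambda$, and the smallest $\lambda_0$ in Result 3.2.

## References

[1] O. Duranthon, L. Zdeborová. Asymptotic generalization error of a single-layer graph convolutional network. arXiv:2402.03818.

[2] O. Duranthon, L. Zdeborová. Statistical physics analysis of graph neural networks: Approaching optimality in the contextual stochastic block model. arXiv:2503.01361.

[3] C. Shi, L. Pan, H. Hu, I. Dokmanić. Homophily modulates double descent generalization in graph convolution networks. PNAS, 2024.

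[4] H.-X. Wang, Z. Wang. Optimal exact recovery in semi-supervised learning: A study of spectral methods and graph convolutional networks. arXiv:2412.13754.

[5] A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification: Improved linear separability and out-of-distribution generalization. arXiv:2102.06966.

[6] A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391.

[7] Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. NeurIPS, 2018.

[8] O. Duranthon, L. Zdeborová. Neural-prior stochastic block model. Mach. Learn.: Sci. Technol., 2023.

[9] A. Y. Zhang, H. H. Zhou. Minimax rates of community detection in stochastic block models. Ann. Statist., 2016.

[10] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput., 1965.

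[11] E. Gardner. The space of interactions in neural network models. J. Phys. A, 1988.

[12] F. Mignacco, F. Krzakala, Y. Lu, P. Urbani, L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. ICML, 2020.

[13] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

[14] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar, 1988.

[15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. COLT, 2015.

[16] L. Miolane, A. Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. Ann. Statist., 2021.

[17] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

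[18] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.

[19] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. Ann. Statist., 2015.

## A Proof of Result 3.1

### A.1 Notation and tools

On $\mathbb R^N$ we write $\langle x,x'\rangle=\frac1N\sum_i x_ix_i'$ and $\|x\|^2=\langle x,x\rangle$. The Euclidean norm is $|x|$ and the entrywise product is $x\circ x'$. The vector $x_I$ is $x$ set to zero outside $I$.

Let $V$ be the column space of $X$. Let $J$ be the set of all nodes (directed) or $J=T$ (symmetrized), and $\rho_J=\mathbb P(\mathsf J)$. The standard Gaussian distribution function is $\Phi$. Constants $C$ never depend on $N$ or $\lambda$.

We use three published results.

**Gordon's inequality** ([14, 15], in the form of [16]). Let the matrix $G$ and the vectors $g,g'$ be independent and standard Gaussian, and let $\mathcal U,\mathcal V$ be compact. Set

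$$P=\min_{(w,x)\in\mathcal U}\max_{v\in\mathcal V}v\cdot(Gw-x),\qquad P'=\min_{(w,x)\in\mathcal U}\max_{v\in\mathcal V}\big(|w|\,g\cdot v+|v|\,g'\cdot w-v\cdot x\big).$$

Then $\mathbb P(P\le t)\le2\mathbb P(P'\le t)$. If both sets are convex, then also $\mathbb P(P\ge t)\le2\mathbb P(P'\ge t)$.

**Kashin's theorem** [17]. For $b<1$ there is $K_0$ such that, w.h.p., a uniformly random subspace of dimension at most $bN$ satisfies $\|x\|\le K_0\frac1N\sum_i|x_i|$ for all its elements $x$.

**Norm of a random graph** ([19], Theorem 5.2). An adjacency matrix on $n$ vertices, with independent edges of probability at most $d'/n$ and $d'\ge c_0\log n$, is w.h.p. within $C(c_0)\sqrt{d'}$ of its mean in operator norm.

Write $B=\Lambda yy^T/N+\Xi$. Given $y$, the entries of $\Xi$ are centered and bounded by $2/\sqrt D$. Their variance is $(1+O(\lambda/\sqrt D))/N$, doubled on the diagonal in the symmetrized case. The last theorem, applied to the bipartite graph of $A$, and Chernoff's bound for the degrees give w.h.p.

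$$\|\Xi\|_{\rm op}\le C,\qquad \max_i\sum_j|B_{ij}|\le C\sqrt D. \tag{4}$$

Set $\kappa=c/\Lambda$ and

$$\mathcal L\sigma=\big(\kappa\sigma+\Lambda^{-1}B\sigma_{J^c}\big)_T=\big(\kappa\sigma+\langle y,\sigma_{J^c}\rangle y+\Lambda^{-1}\Xi\sigma_{J^c}\big)_T .$$

For a supervised rule, $\mathcal L\sigma$ is determined by $\mathcal D$. For $i\in T$,

$$y_ih_i=\Lambda\big(\langle y,\sigma_J\rangle+y_i(\mathcal L\sigma)_i\big)+y_i(\Xi\sigma_J)_i. \tag{5}$$

Given $(y,\mathcal D)$, the entries $(\Xi_{ij})_{j\in J}$ in the last term are independent and keep their laws.

### A.2 Margins that the features can produce

Multiply row $i$ of $X$ by $y_i$, and rotate $u$ to the first axis. In both models this gives

$$U:=y\circ V=\mathbb Ra+\operatorname{range}(G),$$

where $G$ is an $N\times(M-1)$ standard Gaussian matrix independent of $(a,y,A)$. Up to a common shift that tends to zero, the $a_i$ are independent copies $S_i$ of $S$.

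**Lemma A.1.** *There is $K$ such that w.h.p. the following holds. For every $r\in\mathbb R^N$ and every matrix $E$ with $\|E\|_{\rm op}\le1/(2K)$, some $\delta\in V$ satisfies*

$$\|\delta\|\le2K\|r\|,\qquad\|\delta+E\delta-r\|_\infty\le2K\|r\|.$$

*Proof.* By duality, the $\ell_\infty$ distance from $r$ to $\operatorname{range}(G)$ is

$$\sup\Big\{\langle r,x\rangle:\ x\in\ker G^T,\ \tfrac1N\textstyle\sum_i|x_i|\le1\Big\}.$$

By Kashin's theorem this is at most $K_0\|r\|$. Multiplication by $y$ preserves both norms. So, with $K=K_0+1$, each vector $r_k$ has a $\delta_k\in V$ such that $\|\delta_k\|$ and $\|\delta_k-r_k\|_\infty$ are at most $K\|r_k\|$.

Take $r_0=r$ and $r_{k+1}=-E\delta_k$, so that $\|r_k\|\le2^{-k}\|r\|$. Then $\delta=\sum_k\delta_k$ satisfies $\delta+E\delta-r=\sum_k(\delta_k-r_k)$. ∎

For admissible $Z$ and $\eta>0$, let $\mathcal K(Z,\eta)$ be the compact convex set of $x\in\mathbb R^N$ such that:

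- $\|x\|_\infty\le\|Z\|_\infty$ and $\|x_J\|\le\|Z\mathbf 1_{\mathsf J}\|+\eta$;
- $\langle x,\mathbf 1_J\rangle$ and $\langle x,\mathbf 1_{J^c}\rangle$ are within $\eta$ of $\mathbb E[Z\mathbf 1_{\mathsf J}]$ and $\mathbb E[Z\mathbf 1_{\mathsf J^c}]$ respectively;
- for $i\in T$, $x_i$ lies between the essential infimum and supremum of $Z$ on $\mathsf T$.

Call $\tilde g\in\mathbb R^N$ *$\eta$-typical* if the empirical law of $(\mathbf 1_{i\in T},a_i,\tilde g_i)$ is within Wasserstein-2 distance $\eta$ of the law of $(\mathbf 1_{\mathsf T},S,g)$.

**Lemma A.2.** *Fix $\eta>0$.*

*(a) If $Z$ is admissible, then w.h.p. $U$ meets $\mathcal K(Z,\eta)$.*

*(b) W.h.p. every $z\in U$ satisfies $\|z-ma-\nu\tilde g\|\le\nu(\alpha^{-1/2}+\eta)$ for some $m\in\mathbb R$, $\nu\ge0$ and $\eta$-typical $\tilde g$.*

*Proof.* We apply Gordon's inequality conditionally on $a$.

(a) Take $m,\nu$ from (1), $\mathcal U=\{|w|\le\nu\}\times(\mathcal K-ma)$, and $\mathcal V$ the unit ball. If $P=0$, then $U$ meets $\mathcal K$. Choosing $w=-\nu g'/|g'|$ gives

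$$P'\le\min_{x\in\mathcal K}\big(|ma+\nu g-x|-\nu|g'|\big)_+ .$$

Draw each $x_i$ from the law of $Z$ given $(\mathbf 1_{\mathsf T},S,g)=(\mathbf 1_{i\in T},S_i,g_i)$. By the law of large numbers and (1), w.h.p. $x\in\mathcal K$ and the right side vanishes. So $\mathbb P(P>0)\le2\mathbb P(P'>0)\to0$.

(b) W.h.p. $\|Gw\|\le C$ for all unit vectors $w$. Let $\mathcal B$ be the set of $x$ with $\|x\|\le C$ whose $\|\cdot\|$-distance to the typical vectors is at least $\alpha^{-1/2}+\eta$. Take $\mathcal U=\{|w|=1\}\times\mathcal B$ and $\mathcal V$ the unit sphere. Then $P'=\min_{x\in\mathcal B}|g-x|-|g'|$. This is positive w.h.p., because $g$ is typical and $|g'|^2/N\to1/\alpha$. So w.h.p. no unit $w$ has $Gw\in\mathcal B$, and the claim follows by scaling. ∎

### A.3 Properties of the variational problem

For each $p\in[-1,1]$ there is a bounded, odd, piecewise continuous function $\psi$ with

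$$\rho(1-s)^2+(p+\psi(s))_+^2\ge\rho+p_+^2\qquad\text{for all }s. \tag{6}$$

If $p\le0$, take $\psi(s)=2\operatorname{sign}s$. If $p>0$, take $\psi(s)=\rho s/p$ for $|s|\le L_0:=1+\sqrt{2/\rho}$, extended by constants. For $|s|\le L_0$, (6) follows from Cauchy–Schwarz and the identity $\rho(1-s)+p(p+\psi(s))=\rho+p^2$. For $|s|>L_0$, its first term exceeds $2$.

Taking $s=\pm1$ in (6) shows that

$$F=\rho+p_+^2\quad\text{when}\quad\underline\omega=\overline\omega=\psi(1). \tag{7}$$

Call $Z\in L^2$ *weakly admissible* if $\|Z-mS-\nu g\|\le\nu/\sqrt\alpha$ for some $m$ and some $\nu\ge0$. The quantity $F(Z,\kappa)$ still makes sense, with $\underline\omega$ and $\overline\omega$ possibly infinite.

**Lemma A.3.** *Let $Z$ be weakly admissible, with $Z\mathbf 1_{\mathsf J}\ne0$.*

*(a) $\Gamma\ge F(Z,\kappa)$ for all $\kappa$.*

*(b) If $Z\ge0$ on $\mathsf T$, or $Z\le0$ on $\mathsf T$, then $\alpha\le\alpha_c$. If moreover $\alpha<\alpha_c$, then $\Gamma\ge\min\{\rho+p_+^2,4\rho\}$. Such a $Z$ exists whenever $\alpha<\alpha_c$.*

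*(c) If $Z=0$ on $\mathsf T$, then $\Gamma\ge\rho+p_+^2$.*

*Proof.* Let $\bar g$ be $g$ clipped symmetrically, at a level such that $\|g-\bar g\|<1/(2\sqrt\alpha)$.

(a) The variable $Z+\varepsilon\bar g$ satisfies (1) with parameters $(m,\nu+\varepsilon)$ and slack $\varepsilon/(2\sqrt\alpha)$. Clipping it at a high level makes it admissible. As $\varepsilon\to0$, the values $p,\theta$ converge, and the range on $\mathsf T$ stays within $O(\varepsilon)$ of the interval spanned by $Z$.

(b) If $\nu>0$, then

$$(1-\rho)\,\mathbb E(g\pm mS/\nu)_-^2\le\|Z/\nu-mS/\nu-g\|^2\le1/\alpha,$$

where $\pm$ is the sign of $Z$ on $\mathsf T$. So $\alpha\le\alpha_c$. If $\nu=0$, then $Z=mS$, which has constant sign only for the GLM–SBM, where $\alpha_c=\infty$.

Now let $\alpha<\alpha_c$, and choose $m_0$ with $(1-\rho)\mathbb E(g+m_0S)_-^2<1/\alpha$. Clip $g\pm m_0S$ to $\pm[\eta,1/\eta]$ on $\mathsf T$ and to $[-1/\eta,1/\eta]$ elsewhere. For small $\eta$ this gives an admissible $Z^\pm$. A high clipping of $Z+\varepsilon Z^\pm$ is then admissible, of constant sign on $\mathsf T$, and bounded away from zero there. Let $\kappa\to\pm\infty$, then $\varepsilon\to0$.

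(c) Here $\nu>0$ and we are in the directed case, so $\theta=0$. Choose $\varsigma=\pm1$ with $\varsigma m\ge0$. Since $\mathbb ES\ge0$,

$$\|Z+\varsigma\varepsilon\mathbf 1_{\mathsf T}-mS-\nu g\|^2\le\nu^2/\alpha+\varepsilon^2 .$$

For small $\varepsilon$, a high clipping of $Z+\varsigma\varepsilon\mathbf 1_{\mathsf T}+\varepsilon^{3/2}\bar g$ is therefore admissible. On $\mathsf T$ it equals $\varsigma\varepsilon(1+O(\sqrt\varepsilon))$. Take $\kappa=\varsigma\psi(1)/\varepsilon$, let $\varepsilon\to0$, and use (7). ∎

### A.4 Achievability

Fix an admissible $Z$, scaled so that $\|Z\mathbf 1_{\mathsf J}\|=1$, a number $\kappa$, and $\varepsilon\in(0,1)$. By continuity we may assume $\kappa\ne0$. We take $\Lambda$ large.

**The rule:** For $i\in T$ set

$$s_i=\frac1{\rho\Lambda}\sum_{j\in R}B_{ji}y_j,\qquad\hat y_i=\operatorname{sign}s_i,$$

with ties broken arbitrarily, and set $\hat y_i=y_i$ on $R$. Given $y$, the variables $y_is_i$ are independent. By Berry–Esseen their laws converge uniformly to $\mathcal N(1,1/(\rho\Lambda^2))$. So w.h.p.

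$$\#\{i\in T:|y_is_i-1|>\varepsilon\}\le N/(4\Lambda^2),\qquad\text{and hence}\qquad\|\hat y-y\|\le1/\Lambda. \tag{8}$$

For $x\in\mathbb R^N$, define a target supported on $T$ by

$$\omega_i^*(x)=\begin{cases}\hat y_i(\theta+\kappa x_i)&\text{if }\big||s_i|-1\big|\le\varepsilon,\\ \psi(s_i)&\text{otherwise.}\end{cases}$$

The rule sets $c=\kappa\Lambda$ and seeks $x\in\mathcal K(Z,1/\Lambda)$ and $\sigma\in V$ such that

$$\|\sigma-\hat y\circ x\|\le\frac{C_1}\Lambda,\qquad\|\mathcal L\sigma-\omega^*(x)\|_\infty\le\frac{C_1}\Lambda,\qquad\|\sigma\|_\infty\le\frac{C_1\sqrt D}\Lambda. \tag{9}$$

This problem is convex and depends only on $\mathcal D$. The rule returns the solution of least norm, or $\sigma=0$ if there is none.

**Feasibility:** We show that (9) is feasible w.h.p. for a large constant $C_1$. Take $x\in U\cap\mathcal K(Z,1/\Lambda)$ from Lemma A.2(a), and set $\sigma^0=y\circ x\in V$.

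Let $r=\omega^*(x)-\mathcal L\sigma^0$. At test nodes with $|y_is_i-1|\le\varepsilon$,

$$r_i=y_i\big(\theta-\langle x,\mathbf 1_{J^c}\rangle\big)-\Lambda^{-1}(\Xi\sigma^0_{J^c})_i .$$

At the other test nodes there is an additional bounded term. By (4) and (8), $\|r\|\le C/\Lambda$.

Apply Lemma A.1 to $r/\kappa$, with $E\delta=(\kappa\Lambda)^{-1}(\Xi\delta_{J^c})_T$. We have

$$\mathcal L\delta=\kappa(\delta+E\delta)_T+\langle y,\delta_{J^c}\rangle y_T,$$

and $r$ and $E\delta$ vanish on $R$. So $\|\delta\|$, $\|\delta_R\|_\infty$ and $\|\mathcal L\delta-r\|_\infty$ are all at most $C/\Lambda$.

Thus $\sigma=\sigma^0+\delta$ meets the first two constraints and is bounded on $R$, which contains $J^c$. The third constraint follows from $\kappa\sigma_T=\mathcal L\sigma-\Lambda^{-1}(B\sigma_{J^c})_T$ and (4).

**Test error:** Condition on $(y,\mathcal D)$, on the event that (8) holds and (9) is feasible. This event does not involve the unread entries. On it, $\langle y,\sigma_J\rangle=p+O(1/\Lambda)$ and $\|\sigma_J\|\le1+O(1/\Lambda)$.

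For bounded $\vartheta\ge0$ and large $N$, the inequality $e^t\le1+t+t^2e^{|t|}/2$ gives

$$\log\mathbb E\,e^{-\vartheta\Lambda y_i(\Xi\sigma_J)_i}\le\frac{\vartheta^2\Lambda^2}2\sum_{j\in J}\operatorname{Var}(\Xi_{ij})\,\sigma_j^2\,e^{2\vartheta\Lambda|\sigma_j|/\sqrt D}\le\frac{\vartheta^2\Lambda^2}2+C\Lambda .$$

For the last step, split the coordinates. Where $|\sigma_j|\le2\|Z\|_\infty$, the exponential tends to $1$. Elsewhere it is bounded by the third constraint, and $|\sigma_j|\le2|\sigma_j-\hat y_jx_j|$, so these terms add $O(\Lambda^{-2})$ to the sum.

Choose $\vartheta=(p+y_i\omega_i^*)_+$. By (5), the conditional error at $i$ is at most $\exp(-\Lambda^2f(y_is_i)^2/2+C\Lambda)$, where

$$f(s)=\begin{cases}(p+\underline\omega)_+&|s-1|\le\varepsilon,\\(p-\overline\omega)_+&|s+1|\le\varepsilon,\\(p+\psi(s))_+&\text{otherwise.}\end{cases}$$

By (2) and (6), $\rho(1-s)^2+f(s)^2\ge F(Z,\kappa)-4\varepsilon$ for all $s$. Integrate against the limit law of $y_is_i$, whose mass outside $[-L_0,L_0]$ is at most $2e^{-\Lambda^2}$. Since $F\le2$, we obtain

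$$\limsup_N\mathrm{Err}\le\exp\!\big(-\Lambda^2(F(Z,\kappa)-4\varepsilon)/2+C\Lambda\big).$$

This proves achievability.

### A.5 Converse

We add the randomness of the rule to $\mathcal D$. For the CSBM we also add $u$, which can only help the rule.

**Flipping one label:** For $i\in T$, let $y^{(i)}$ be $y$ with label $i$ flipped, and set

$$\ell_i=\frac{\mathbb P(y^{(i)}\mid\mathcal D)}{\mathbb P(y\mid\mathcal D)}=\ell_i^X\,\ell_i^B .$$

The two factors come from the features and from the entries $(B_{ji})_{j\in R}$.

One off-diagonal entry of $B$ incident to $i$ contributes a log-ratio of size $O(\lambda/\sqrt D)$, mean $-(2\Lambda^2+o(1))/N$ and variance $(4\Lambda^2+o(1))/N$. In the symmetrized case this uses that $A_{ij}+A_{ji}$ is a sufficient statistic. Hence, given $(X,u,y)$,

$$\text{the log-ratio of }(n+o(1))N\text{ independent such entries tends in law to }\mathcal N(-2n\Lambda^2,4n\Lambda^2). \tag{10}$$

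In particular, it is nonnegative with probability tending to $\Phi(-\sqrt n\Lambda)$.

**Lemma A.4.** $\lim_{\eta\to0}\limsup_N\mathbb P(\ell_i^X<\eta)=0$.

*Proof.* For the CSBM, $\log\ell_i^X=-2\sqrt{\mu/N}\,y_iX_i\cdot u$ converges in law.

For the GLM–SBM, let $\pi$ be the law of $u$ given $(X_j,y_j)_{j\ne i}$, and let $\varpi=\pi(X_i\cdot u>0)$. Then $\ell_i^X\ge\min(\varpi,1-\varpi)$.

The measure $\pi$ is the Gaussian measure conditioned on one of at most $2^N$ cones, each selected with probability equal to its mass. So w.h.p. that mass is at least $4^{-N}$. Two independent samples of $\pi$ then have cosine above $b$ with probability at most $4^N(1-b^2)^{(M-1)/2}$. This tends to zero for some fixed $b<1$.

Take $n$ samples of $\pi$. Since $X_i$ is independent of them, Slepian's inequality gives

$$\limsup_N\mathbb E\varpi^n\le\mathbb E\,\Phi\big(g\sqrt{b/(1-b)}\big)^n,$$

which tends to zero with $n$. Finally, $\mathbb P(\varpi>1-1/n)\le4\mathbb E\varpi^n$ for $n\ge2$, and $1-\varpi$ has the same law as $\varpi$. ∎

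**The case $\alpha\rho_J\le1$:** The output $h_i$ is determined by $\mathcal D$ and $(B_{ij})_{j\in J}$. Let $\ell_i'$ be the posterior ratio given these data. A given output is wrong for at least one of $y$ and $y^{(i)}$, so

$$2\,\mathbb P(y_ih_i\le0)\ge\mathbb E\min(1,\ell_i').$$

By Lemma A.4 and (10) with $n=\rho+\rho_J$, the lower limit of the error is at least $\exp(-\Lambda^2(\rho+\rho_J+o(1))/2)$.

It remains to check that $\Gamma=\rho+\rho_J$. We always have $p^2\le\rho_J$. Conversely, take $Z=1+\varepsilon\operatorname{sign}g$ on $\mathsf J$ and $Z=\nu g$ elsewhere. For large $\nu$,

$$\|Z-\nu g\|^2=\rho_J\big(\nu^2-2\nu\varepsilon\,\mathbb E|g|+1+\varepsilon^2\big)<\nu^2/\alpha .$$

Here $\theta=0$, and $p^2\to\rho_J$ as $\varepsilon\to0$. Lemma A.3(a) and (7), with $\kappa=\psi(1)$, give the claim.

**The case $\alpha\rho_J>1$:** Let $t>0$. Suppose that, along a sequence $\Lambda\to\infty$, there are arbitrarily large $N$ and rules with $\mathrm{Err}\le e^{-\Lambda^2t^2/2}$. We must show that $t^2\le\Gamma$.

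*Step 1: choice of realizations.* Let $e_i(y)=\mathbb P(y_ih_i\le0\mid y,\mathcal D)$, computed from (5). Summing over the posterior gives $\mathbb E[\ell_ie_i(y^{(i)})]\le\mathbb E\,e_i(y)$. By Markov's inequality, with probability at least $1/2$,

$$\frac1{|T|}\sum_{i\in T}\big[e_i(y)+\ell_i\,e_i(y^{(i)})\big]\le4e^{-\Lambda^2t^2/2}. \tag{11}$$

Say that *most* test nodes have a property if the fraction of exceptions tends to zero along the sequence. Given $(X,u,y)$, the $\ell_i^B$ are independent. Choose $N$ large enough for each $\Lambda$, with $D\ge e^{\Lambda^3}$. By Lemma A.4, (10) and the law of large numbers, the following hold with probability tending to one:

- (i) most test nodes have $\ell_i\ge\exp(-2\rho\Lambda^2-\Lambda^{3/2})$;
- (ii) a fraction at least $\frac12\Phi(-\sqrt\rho\Lambda)$ of them have $\ell_i\ge1/\Lambda$;
- (iii) the bound (4) holds, and so does Lemma A.2(b) with $\eta=1/\Lambda$.

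For each $\Lambda$, fix one realization that satisfies (11) and (i)–(iii).

*Step 2: the limiting margins.* By (11), $z=y\circ\sigma$ is nonzero. Scale it so that $m^2+\nu^2=1$ in Lemma A.2(b). Then $\|z\|$ is bounded.

Along a subsequence, $(m,\nu)$ converges, $c/\Lambda$ tends to some $\kappa\in[-\infty,\infty]$, and the empirical law of $(\mathbf 1_{i\in T},a_i,\tilde g_i,z_i)$ converges weakly to that of some $(\mathbf 1_{\mathsf T},S,g,Z)$. By Fatou's lemma, $Z$ is weakly admissible. Since $\alpha\rho_J>1$,

$$\|Z\mathbf 1_{\mathsf J}\|\ge\sqrt{\rho_J(m^2\,\mathbb ES^2+\nu^2)}-\nu/\sqrt\alpha>0 .$$

Rescale by a constant so that $\|Z\mathbf 1_{\mathsf J}\|=1$.

The second moments are bounded, so $\langle y,\sigma_J\rangle\to p$ and $\langle y,\sigma_{J^c}\rangle\to\theta$. By (4), most test nodes satisfy

$$\omega_i:=y_i(\mathcal L\sigma)_i=\theta+(c/\Lambda)z_i+o(1). \tag{12}$$

*Step 3: conditional errors.* Write $\sigma_J=\sigma'+\sigma''$, where $\sigma'$ keeps the coordinates of modulus at most $\Lambda$. Weak convergence gives $\liminf\|\sigma'\|\ge1$.

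Consider the randomness of the unread entries. By Berry–Esseen, the law of $(\Xi\sigma')_i$ is within $O(\Lambda/\sqrt D)$, in Kolmogorov distance, of a centered Gaussian of variance at least $1-o(1)$. The independent term $(\Xi\sigma'')_i$ has bounded variance, so its modulus is at most $C$ with probability at least $1/2$.

By (5) and the choice of $D$, for every fixed $\xi\ge0$ and uniformly in $i$,

$$p+\omega_i\le\xi\ \Rightarrow\ e_i(y)\ge e^{-\Lambda^2(\xi^2+o(1))/2},\qquad p-\omega_i\le\xi\ \Rightarrow\ e_i(y^{(i)})\ge e^{-\Lambda^2(\xi^2+o(1))/2}. \tag{13}$$

For the second implication, note that flipping $y_i$ reverses $\omega_i$ and changes $\langle y,\sigma_J\rangle$ by $O(N^{-1/2})$.

*Step 4: the three constraints.* Every node satisfies one of the hypotheses of (13) with $\xi=p_+$. Together with (ii) and (11), this gives

$$t^2\le\rho+p_+^2. \tag{14}$$

Likewise, (11), (13) and (i) show that, for each $t'\in(0,t)$, most test nodes satisfy

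$$p+\omega_i\ge t',\qquad4\rho+(p-\omega_i)_+^2\ge t'^2. \tag{15}$$

If $\kappa$ is finite, then (12), (14) and (15) give $F(Z,\kappa)\ge t^2$, and Lemma A.3(a) applies.

If $\kappa=\pm\infty$, the first inequality in (15) forces $\pm Z\ge0$ on $\mathsf T$. When $Z=0$ on $\mathsf T$, we conclude by (14) and Lemma A.3(c). Otherwise $\omega_i\to\infty$ on a positive fraction of the test nodes, and the second inequality gives $t^2\le4\rho$. Since $\alpha\ne\alpha_c$, we conclude by (14) and Lemma A.3(b).

In all cases $t^2\le\Gamma$. This completes the proof of Result 3.1. ∎

## B Proof of Result 3.2

With $\bar g$ as in Lemma A.3, the variable $Z=1+2\sqrt\alpha\,\bar g$ is admissible, with $m=0$ and $\nu=2\sqrt\alpha$. It has mean $1$. Let $L=\|Z\|_\infty$, $\kappa=1/(2L)$ and $c=\kappa\Lambda$. Then

$$h/\Lambda=\mathcal M\sigma:=\kappa\sigma+\langle y,\sigma\rangle y+\Lambda^{-1}\Xi\sigma .$$

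By Lemma A.2(a), w.h.p. there is $x\in U$ with $\|x\|_\infty\le L$ and $|\langle x,\mathbf 1\rangle-1|\le2/\Lambda$. Set $\sigma^0=y\circ x$. By (4),

$$\|\mathcal M\sigma^0-y\circ(\mathbf 1+\kappa x)\|\le C/\Lambda .$$

Let $b\in\{\pm1\}^N$ differ from $y$ on at most $\varepsilon_0N$ nodes. The target $v=b\circ(\mathbf 1+\kappa x)$ satisfies $b_iv_i\ge1/2$ for all $i$. The residual $r=v-\mathcal M\sigma^0$ has $\|r\|\le3\sqrt{\varepsilon_0}+C/\Lambda$.

Lemma A.1, applied to $r/\kappa$ with $E=\Xi/(\kappa\Lambda)$, gives $\delta\in V$ with

$$\|\mathcal M(\sigma^0+\delta)-v\|_\infty\le C\|r\|.$$

This is below $1/2$ for small $\varepsilon_0$ and large $\Lambda$. Hence $\operatorname{sign}h=b$. The events used do not depend on $b$.

Finally, let $\bar y$ be the posterior mean of $y$ given $A$, $X$ and the revealed labels. The vector $\hat y$ of (8) is a function of these data, so Jensen's inequality gives $\|\bar y-\hat y\|\le1/\Lambda+o(1)$ w.h.p. Since $|\operatorname{sign}\bar y_i-\hat y_i|\le2|\bar y_i-\hat y_i|$, we get

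$$\|\operatorname{sign}\bar y-y\|\le3/\Lambda+o(1).$$

For large $\Lambda$, the Bayes-optimal labeling is therefore among the labelings covered. ∎

## C Proofs of the consequences

**Largest alignment:** Every weakly admissible $Z$ satisfies $p\le\bar p$, where

$$\bar p^2=\rho_J-(1-\beta)(\rho_J-1/\alpha)_+ .\qquad\text{Hence}\qquad\Gamma\le\rho+\bar p^2. \tag{16}$$

If $\alpha':=\alpha\rho_J\le1$, this is Cauchy–Schwarz, and A.5 showed that $\Gamma=\rho+\bar p^2$.

Let $\alpha'>1$, and write $\|\cdot\|_{\mathsf J}$ for the norm conditional on $\mathsf J$. Since $\|1-mS\|^2\ge1-\beta$,

$$\|1-Z\|_{\mathsf J}\ge\sqrt{1-\beta+\nu^2}-\nu/\sqrt{\alpha'}\ge\sqrt{(1-\beta)(1-1/\alpha')}.$$

This applies to all positive multiples of $Z$, which gives (16).

For equality, take $m=\mathbb ES/\mathbb ES^2$, $\nu^2=(1-\beta)/(\alpha'-1)$, $Y=mS+\nu g$ and

$$Z^*=Y+\mathbf 1_{\mathsf J}(1-Y)/\alpha'.$$

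Since $\|1-Y\|=\nu\sqrt{\alpha'}$, this variable is weakly admissible. It satisfies $\mathbb E[Z^*\mathbf 1_{\mathsf J}]=\|Z^*\mathbf 1_{\mathsf J}\|^2=\bar p^2$. So $p=\bar p$ and $\theta=(1-\rho_J)\beta/\bar p$.

**Result 4.2:** The upper bound is (16) with $\rho_J=1-\rho$. It is attained when $\alpha(1-\rho)\le1$, and it is below $1$ otherwise, because $\beta<1$.

In the remaining cases of equality, $\beta\ge1/2$. Take $Z^*$ and $\kappa=0$. Then

$$(p+\theta)^2\ge p^2+2\rho\beta\ge p^2+\rho .$$

Also $\theta\le\rho/p=\psi(1)$, so by (7) the third term of $F$ is at least $\rho+p^2$. Lemma A.3(a) gives $\Gamma=\rho+\bar p^2$. ∎

**Result 4.1:** Here $\bar p=q$ and $\theta=0$.

*Item 1.* The upper bound is (16). The inequality $2\tau^\infty<q^2$ is immediate for $\alpha\le1$, where $q=1$, and for the CSBM with $\alpha>1$, where $q^2=(1+\mu)/(\alpha+\mu)$. For the GLM–SBM with $\alpha>1$, clearing denominators reduces it to $(1-\beta)(1+2\beta\alpha)+\beta^2\alpha^2>0$.

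For the whitened rule, $y\circ\sigma$ is a positive multiple of $z=P_Ux$. Here $P_U$ is the orthogonal projector on $U$ and $x=y\circ B^Ty_R/(\rho\lambda)$. The vector $x$ is independent of $G$, its coordinates have bounded fourth moments, and $\|x-\mathbf 1\|\le C/\lambda$ w.h.p.

The space $U$ is the sum of $\mathbb Ra$ and a uniformly random subspace of $a^\perp$ of dimension $\min(M,N)-1$. Therefore

$$\|P_U\mathbf 1\|^2\to\beta+(1-\beta)\min(1,1/\alpha)=q^2,$$

and $\langle z,\mathbf 1\rangle/\|z\|=q+O(1/\lambda)$ w.h.p.

By rotational invariance, $z$ is a bounded combination of $a$ and $x$, plus a vector of bounded norm and uniformly random direction orthogonal to both. So $\frac1N\sum_iz_i^4$ is bounded in probability. Lyapunov's central limit theorem in (5) gives the error $\Phi(-q\lambda+O(1))$, and hence the rate $q^2/2$.

*Item 2* was proved in A.5.

*Item 3.* By Lemma A.3(b), every admissible $Z$ takes both signs on $\mathsf T$. So $\underline\omega\le0$ and $F\le p_+^2\le q^2$.

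The remark on self-loops follows in the same way. If $\alpha>1$ and $|c|=o(\lambda)$, then $\kappa=0$ in Step 4 of the converse, and $t^2\le F(Z,0)\le q^2$.

*Item 4.* Lemma A.3(b) gives $\Gamma\ge\rho$, and comparison with item 3 gives the discontinuity.

Now let $\mu=0$ and $\rho\ge1/3$, so that $\rho+p_+^2\le4\rho$. Distinguishing $\underline\omega\le0$ from $\underline\omega>0$ gives, for $\alpha<\alpha_c$,

$$\Gamma=\max\{q^2,\ \rho+\sup p_+^2\},$$

where the supremum is over admissible $Z$ of constant sign on $\mathsf T$.

Scale such a $Z$ to $\nu=1$. Let $Y^\pm$ be the projection of $Y=mS+g\sim\mathcal N(0,1+m^2)$ on the cone of variables with the same sign as $Z$ on $\mathsf T$. Then

$$\|Z-Y^\pm\|^2+(1-\rho)(1+m^2)/2\le\|Z-Y\|^2<1/\alpha .$$

As $\alpha\uparrow2/(1-\rho)$, this forces $m\to0$ and $\|Z-Y^\pm\|\to0$. Hence $p\to\pm(1-\rho)/\sqrt{\pi(1+\rho)}$, and the positive sign occurs, for instance for $Z^+$ in Lemma A.3(b). Since $q^2\to(1-\rho)/2\le\rho$, this gives the left limit. The right limit is item 3.

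*Item 5.* Apply Lemma A.3(b) to $Z=S$, for which $p^2=2/\pi$. ∎

**Bayes-optimal rate:** The flipping bound of A.5, applied to all $2(N-1)$ off-diagonal entries of $A$ incident to a node, shows that no estimator has rate above $1$. Conversely, an estimator can discard $X$, draw $N$ columns of independent Gaussian noise, and run the symmetrized GCN on them. The labels are independent signs in both models, so Result 4.2 applies with $\mu=0$ and $\alpha=1$ and gives the rate $1$.
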